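\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\FT}{\mathcal F}
\newcommand{\Av}{\mathcal M}
\newcommand{\Bd}{\mathcal B}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Kn}[1]{\lVert #1\rVert_K}

\begin{document}

\title{Efficient inference for compound Poisson processes observed at arbitrary times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The increments of a compound Poisson process are recorded over intervals of arbitrary, unequal lengths. The drift, the intensity and the jump distribution are unknown and unrestricted. Estimators of the L\'evy and jump distributions are shown to satisfy a functional central limit theorem in the uniform norm when a positive fraction of the time is spent in intervals of bounded length, a condition which is also necessary for a locally uniform parametric rate. The limiting covariance is a harmonic mean, in the sense of quadratic forms, of the covariances known for equispaced observations, and a matching local asymptotic minimax bound is proved. In general this bound cannot be reached by weighting the increments according to their lengths. The drift is recovered exactly with probability tending to one, and joint convergence with the estimators of the intensity and of all the atoms is established.
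\end{abstract}

\section{Introduction}

A compound Poisson process on the real line has three parameters: a drift $\gamma\in\R$, an intensity $\lambda>0$, and a jump distribution $F$ with no atom at the origin. It is given by
\[
X_t=\gamma t+\sum_{j=1}^{\Pi_t}Y_j,\qquad t\ge0,
\]
where $\Pi$ is a Poisson process of rate $\lambda$ and the $Y_j$ are independent draws from $F$, independent of $\Pi$. Its L\'evy measure $\nu$ has distribution function $N:=\lambda F$.

Decompounding is the problem of recovering these parameters from the values of $X$ at times $0=t_0<t_1<\dots<t_n=T$. Records of claims or of storage levels are often not equispaced: readings are missed, and periods of close monitoring alternate with long pauses. The increments then have different laws, and the amount of compounding in each depends on the gap $\Delta_k:=t_k-t_{k-1}$.

When all gaps equal a fixed $\Delta$, Coca \cite[Theorem 2.5]{C18} proves joint asymptotic normality for spectral estimators of $N$, $F$, $\lambda$, $\gamma$ and the atoms of $\nu$, in the uniform norm for $N$ and $F$. The covariances match the information bounds of Trabs \cite{T15}. That theorem assumes a logarithmic moment, no singular continuous component, atoms on a known lattice, and a logarithmic modulus of continuity for the rest of $\nu$.

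Our main contribution is the corresponding theory for arbitrary observation times. The design enters only through the limit $H$ of the time-weighted distribution of the gaps,
\begin{equation}\label{eq:Hn}
H_n:=\frac1T\sum_{k=1}^n\Delta_k\,\delta_{\Delta_k}.
\end{equation}
If $H\neq0$, we construct estimators for which
\[
\sqrt T\,(\widehat N_n-N)\to^{\mathcal L}\mathbb B^N\quad\text{and}\quad
\sqrt T\,(\widehat F_n-F)\to^{\mathcal L}\mathbb G^F\quad\text{in }\ell^\infty(\R).
\]
Let $V_s$ be the covariance form of the limit in \cite{C18} for the gap $s$, normalised per unit of time. The covariance form of the Gaussian process $\mathbb B^N$ is
\[
V_H=\Big(\int V_s^{-1}\,H(ds)\Big)^{-1},
\]
in the sense of \eqref{eq:VH} below. We prove that no estimator does better in the local asymptotic minimax sense, and that the rate $\sqrt T$ is unattainable in that sense if $H=0$. The measure $H$ may be continuous, may have unbounded support and may charge the origin, so high- and low-frequency data can occur in one sample. Nothing is assumed about $\nu$. The case $H=\delta_\Delta$ gives all the limits in \cite[Theorem 2.5]{C18}.

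Unequal gaps change what an efficient procedure must do. If $F$ is continuous and the gaps are equal, $\lambda$ is estimated efficiently by counting the intervals without jumps. We show that this fails whenever $H$ is not concentrated at one point, however the intervals are weighted. The sizes of the other increments then carry further information on $\lambda$.

The estimator is built in three steps. A minimum distance fit gives a pilot, a Newton step linearises it, and a regression on contrasts between gaps of different lengths removes the excess variance. The main analytic difficulty lies in the first step. Different L\'evy exponents can give the same characteristic function on a set of high frequencies, and for arbitrary $\nu$ these frequencies cannot be discarded. Theorem \ref{thm:stab} shows that the fitted equation nevertheless has a Lipschitz inverse in the Kolmogorov norm.

The first functional limit theorems for decompounding are due to Buchmann and Gr\"ubel \cite{BG03}, for positive jumps and in weighted norms. Nickl and Rei\ss\ \cite{NR12} prove a Donsker theorem away from the origin for a class of L\'evy processes, and Nickl, Rei\ss, S\"ohl and Trabs \cite{NRST16} treat vanishing gaps. Nickl and S\"ohl \cite{NS19} obtain a Bernstein--von Mises theorem for smooth jump densities on the circle, and Coca \cite{C18b} estimates the density adaptively in both frequency regimes. All these works use equispaced times. For irregular times, Comte and Genon-Catalot \cite{CG10} and Kappus \cite{K18} give risk bounds for estimators of the L\'evy density. The loss of information caused by long gaps is studied by Duval \cite{D14}. We know of no earlier efficient functional limit theorem for unequal gaps, even for smooth jump densities.

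Several of our devices are borrowed. Minimum distance estimators of L\'evy measures appear in Neumann and Rei\ss\ \cite{NR09} and in Lindo, Zuyev and Sagitov \cite{LZS15}, and the Newton step is Le Cam's one-step method. Regression on statistics of known mean, and reaching an information bound through a growing list of moment conditions, are classical ideas; see Levit \cite{L75} and Chamberlain \cite{Ch87}. The scores and influence functions for a single gap are those of \cite{NR12,T15,C18,NS19}. Lemma \ref{lem:level} is in the spirit of the quantitative idempotent theorem of Green and Sanders \cite{GS08}, and Lemma \ref{lem:conv} resembles the interpolation inequalities for functions of bounded variation in \cite{CDPX99}. Both lemmas are proved directly.

Section \ref{sec:main} introduces the notation and the estimators and states the results on marginal convergence, efficiency and joint convergence. Section \ref{sec:proofs} contains the auxiliary results, followed by the proofs of the main ones.

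\section{Main results}\label{sec:main}

\subsection{Definitions and notation}

Measures on $\R$ are finite, Borel and real-valued unless stated otherwise. We write $\tau(f):=\int f\,d\tau$ and $\FT\tau(v):=\int e^{ivx}\tau(dx)$. The total variation norm is $\norm\tau$ and the Kolmogorov norm is $\Kn\tau:=\sup_t|\tau(-\infty,t]|$. Powers and entire functions of measures refer to convolution. We repeatedly use
\begin{equation}\label{eq:ideal}
\Kn{\tau*\rho}\le\norm\tau\,\Kn\rho .
\end{equation}
Convergence in law, denoted by $\to^{\mathcal L}$, and outer expectations are as in \cite{VW96}.

Put $\mu:=\nu-\lambda\delta_0$ and $P_s:=e^{s\mu}$ for $s\in\R$, so that $P_{-s}*P_s=\delta_0$. The increments $Z_k:=X_{t_k}-X_{t_{k-1}}$ are independent, and $Z_k-\gamma\Delta_k$ has law $P_{\Delta_k}$. For other L\'evy measures $\nu'$ and $\tilde\nu$, the symbols $\lambda',\mu',N',F'$ and $\tilde\mu$ have the obvious meaning.

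Let $\Bd$ be the space of bounded Borel functions vanishing at $0$. It contains $f_t:=\one_{(-\infty,t]\setminus\{0\}}$ and $f_\infty:=\one_{\R\setminus\{0\}}$. For $f,g\in\Bd$ and $s>0$ define
\[
\psi_{s,f}(z):=\int f(z+y)\,P_{-s}(dy),\qquad V_s(f,g):=\frac1s\,P_s(\psi_{s,f}\psi_{s,g}),\qquad V_0(f,g):=\nu(fg).
\]
Note that $P_s(\psi_{s,f})=f(0)=0$. We write $V_s(f):=V_s(f,f)$, and add a superscript when the L\'evy measure has to be displayed. Expanding the three exponentials gives $V_s(f,g)=\sum_{j\ge1}a_js^{j-1}$. Here $a_1=\nu(fg)$, and $a_j$ is a $j$-linear form in $\mu$ of norm at most $3^j\norm f_\infty\norm g_\infty/j!$. Hence $V_s^\nu(f,g)$ is Lipschitz in $(s,\nu)$ on bounded sets, for the total variation norm and uniformly over $|f|,|g|\le1$.

Let $C_c$ be the space of continuous compactly supported functions on $[0,\infty)$. For a finite positive measure $H\ne0$ on $[0,\infty)$ and $f\in\Bd$, set
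\begin{equation}\label{eq:VH}
V_H(f):=\inf\Big\{\int V_s(g_s)\,H(ds):\ \int g_s\,H(ds)=f\Big\},
\end{equation}
where $g_s$ ranges over finite sums of terms $w(s)g$ with $w\in C_c$ and $g\in\Bd$. For positive definite matrices this formula gives $(\int V_s^{-1}dH)^{-1}$. We check in Section \ref{sec:fixed} that $V_H$ is a quadratic form. Let $\mathbb L$ be the centred Gaussian process on $\Bd$ with this covariance form, and put
\[
\mathbb B^N(t):=\mathbb L(f_t),\qquad \mathbb G^F(t):=\lambda^{-1}\big(\mathbb L(f_t)-F(t)\,\mathbb L(f_\infty)\big).
\]

\subsection{Assumption and estimators}

The observation times are known and non-random, they may depend on $n$, and $T=T_n\to\infty$.

\medskip\noindent\textbf{Assumption A.} The measures \eqref{eq:Hn} converge vaguely to a measure $H\neq0$ on $[0,\infty)$, that is, $H_n(w)\to H(w)$ for all $w\in C_c$.
\medskip

Every sequence of designs has a vaguely convergent subsequence, so the substance of the assumption is $H\ne0$. Equal gaps give $H=\delta_\Delta$, and gaps tending to zero uniformly, at any speed, give $H=\delta_0$. Almost every realisation of a renewal sequence with gap law $G$ of finite mean gives $H(ds)\propto s\,G(ds)$.

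Fix $S$ with $H[0,S)>1/S$, and an integer $d\ge1$. We take $n$ large enough for the denominators below to be positive.

\emph{The pilot.} Merge consecutive observation intervals from left to right, closing a block as soon as its length is at least $1$. Keep the closed blocks of length at most $S+1$. Let $s_1,\dots,s_m$ be their lengths and $Z'_1,\dots,Z'_m$ the increments of $X$ over them. A closed block that is not kept consists of one gap longer than $S$ and of other gaps of total length less than $1$. So the kept blocks cover a time of at least $TH_n[0,S]-T/S-1$, and
\begin{equation}\label{eq:m}
cT\le m\le T\quad\text{for some $c>0$ and all large $n$.}
\end{equation}
For $\gamma'\in\R$ and a L\'evy measure $\nu'$ of mass at most $d$, put
\[
\Psi(\gamma',\nu'):=\frac1m\sum_{j=1}^m e^{-s_j\mu'}*\delta_{Z'_j-\gamma's_j}-\delta_0 .
\]
This measure has mean zero at the true parameters. Let $(\hat\gamma_n,\tilde\nu)$ come within $1$ of the infimum of
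\begin{equation}\label{eq:crit}
T^{1/2}\Kn{\Psi(\gamma',\nu')}+T^{2/3}\Kn{\Psi(\gamma',\nu')^2}.
\end{equation}
By \eqref{eq:ideal} and the discretisation \eqref{eq:flat} below, the infimum is unchanged if $\nu'$ is restricted to have finite support. The criterion is then a Borel function of the data and of Euclidean parameters, so a universally measurable choice exists \cite[Proposition 7.50]{BS78}. We fix one.

\emph{The Newton step.} Define the residuals
\[
\tilde R_k:=e^{-\Delta_k\tilde\mu}*\delta_{Z_k-\hat\gamma_n\Delta_k}-\delta_0 .
\]
For a non-random pilot with the correct drift, $\tilde R_k$ has mean $e^{\Delta_k(\mu-\tilde\mu)}-\delta_0$. Thus $T^{-1}\sum_kw(\Delta_k)\tilde R_k$ estimates $H_n(w)(\mu-\tilde\mu)$ to first order. It corrects the pilot if $H_n(w)=1$, and it is a contrast, estimating zero, if $H_n(w)=0$.

\emph{The regression.} Let $u_0(s):=\max\{S-s,0\}$. Enumerate as $(u_i,y_i)_{i\ge1}$ all pairs formed by a piecewise linear function in $C_c$ with rational vertices and a rational number. Put
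\[
w_{0,n}:=u_0/H_n(u_0),\qquad w_{i,n}:=u_i-H_n(u_i)\,w_{0,n}\quad(i\ge1).
\]
Let $\xi_k\in\R^d$ have coordinates $w_{i,n}(\Delta_k)\tilde R_k(f_{y_i})$, $1\le i\le d$, and set
\[
\bar\xi:=\frac1T\sum_k\xi_k,\qquad
\widehat\Sigma:=\frac1T\sum_k\xi_k\xi_k^\top+\frac1d\,\mathrm{Id},\qquad
a_k:=w_{0,n}(\Delta_k)\big(1-\xi_k^\top\widehat\Sigma^{-1}\bar\xi\big).
\]
The estimator of $\nu$ is the signed measure
\begin{equation}\label{eq:est}
\hat\nu_n:=\tilde\nu+\frac1T\sum_{k=1}^na_k\,\tilde R_k\big|_{\R\setminus\{0\}} .
\end{equation}
Finally $\widehat N_n(t):=\hat\nu_n(f_t)$, $\hat\lambda_n:=\hat\nu_n(f_\infty)$ and $\widehat F_n:=\widehat N_n/\hat\lambda_n$, with the convention $x/0:=0$. For equal gaps all the $\xi_k$ vanish and $a_k=1$.

\subsection{Central limit theorems}

\subsubsection{Marginal convergence of the estimators}

\begin{thm}\label{thm:NF}
Grant Assumption A. There is a sequence $\bar d_n\to\infty$, determined by the observation times and not by $(\gamma,\nu)$, with the following property. If $d=d_n\to\infty$ and $d_n\le\bar d_n$, then for every drift $\gamma$ and every finite L\'evy measure $\nu\ne0$ we have $\Pr(\hat\gamma_n=\gamma)\to1$ and
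\[
\sqrt T\,(\widehat N_n-N)\to^{\mathcal L}\mathbb B^N,\qquad
\sqrt T\,(\widehat F_n-F)\to^{\mathcal L}\mathbb G^F\qquad\text{in }\ell^\infty(\R).
\]
Both limits are tight.
\end{thm}

For equal gaps, $V_H=V_\Delta$ and $T=n\Delta$. With the normalisation $\sqrt n$ the covariance becomes $\Delta^{-2}P_\Delta(\psi_{\Delta,f}\psi_{\Delta,g})$, which is that of \cite{C18}. For $H=\delta_0$, the process $\mathbb B^N$ is a Brownian motion run at the time $N$, and $\sqrt\lambda\,\mathbb G^F$ is an $F$-Brownian bridge.

The sequence $\bar d_n$ comes from a diagonal argument and we do not compute its growth. Nor do we offer a fast algorithm for minimising \eqref{eq:crit}.

\subsubsection{Efficiency}

Regard $\Theta:=(N,F)$ and $\widehat\Theta_n:=(\widehat N_n,\widehat F_n)$ as pairs of bounded functions on $(-\infty,\infty]$, so that $\lambda=N(\infty)$ is a coordinate. A non-negative function $\ell$ of such pairs is \emph{subconvex} if the sets $\{\ell\le c\}$ are convex, symmetric and closed under pointwise convergence. An example is a continuous non-decreasing function of the supremum norm over any set of coordinates.

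\begin{thm}\label{thm:eff}
Fix $\gamma$ and $\nu\neq0$.
\begin{enumerate}
\item[(a)] Grant Assumption A and let $\ell$ be bounded, continuous and subconvex. Every sequence of estimators $\bar\Theta_n$ satisfies
\[
\lim_{\eta\downarrow0}\liminf_{n\to\infty}\sup_{\norm{\nu'-\nu}\le\eta}
\E_{\gamma,\nu'}\,\ell\big(\sqrt T(\bar\Theta_n-\Theta')\big)\ge\E\,\ell(\mathbb B^N,\mathbb G^F),
\]
where $\Theta':=(N',F')$. The estimators of Theorem \ref{thm:NF} satisfy
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\sup_{\gamma'\in\R,\ \norm{\nu'-\nu}\le\eta}
\E_{\gamma',\nu'}\,\ell\big(\sqrt T(\widehat\Theta_n-\Theta')\big)=\E\,\ell(\mathbb B^N,\mathbb G^F).
\]
\item[(b)] If $H_n\to0$ vaguely, then for all estimators $\bar\lambda_n$ and all $\eta,M>0$,
\[
\sup_{\norm{\nu'-\nu}\le\eta}\Pr\nolimits_{\gamma,\nu'}\big(\sqrt T\,|\bar\lambda_n-\lambda'|>M\big)\to1 .
\]
\end{enumerate}
\end{thm}

Gaps that tend to infinity make no contribution to the bound. This reflects the absence of moment conditions: every neighbourhood of $\nu$ contains heavy-tailed measures.

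A Newton step with scalar weights $w$ corresponds to the choice $g_s=w(s)f$ in \eqref{eq:VH}. By the Cauchy--Schwarz inequality, the infimum over these choices is $(\int V_s(f)^{-1}dH)^{-1}$. The next result shows that the regression cannot be dispensed with.

\begin{prop}\label{prop:strict}
Let $F$ be continuous and $H\ne0$. Then $V_s(f_\infty)=(e^{\lambda s}-1)/s$, read as $\lambda$ at $s=0$. The efficient variance for $\lambda$ satisfies
\[
V_H(f_\infty)\le v^*:=\Big(\int\frac{s}{e^{\lambda s}-1}\,H(ds)\Big)^{-1},
\]
with equality if and only if $H$ is concentrated at one point.
\end{prop}

The indicator that an interval of length $s$ contains no jump has Fisher information $s^2/(e^{\lambda s}-1)$. Hence $v^*$ is also the information bound for estimators that use only these indicators.

\subsubsection{Joint convergence of the estimators}

For $y\neq0$ let $\boldsymbol q(y):=\nu\{y\}$ and $\boldsymbol p(y):=\boldsymbol q(y)/\lambda$. Their estimators are $\hat{\boldsymbol q}_n(y):=\hat\nu_n\{y\}$ and $\hat{\boldsymbol p}_n:=\hat{\boldsymbol q}_n/\hat\lambda_n$. The locations of the atoms need not be known.

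Coca also estimates the total discrete masses $q:=\sum_y\boldsymbol q(y)$ and $p:=q/\lambda$. For these two parameters only, suppose that the atoms lie in a known countable subgroup $\Gamma$ of $\R$, such as a lattice. Let $B_k:=\one\{Z_k-\hat\gamma_n\Delta_k\in\Gamma\}$. Let $\tilde\lambda_c$ be the root $x$ of $\sum_ku_0(\Delta_k)(e^{x\Delta_k}B_k-1)=0$, or $0$ if there is none. Put
\[
\hat q_n:=\hat\lambda_n-\tilde\lambda_c+\frac1T\sum_ka_k\big(e^{\tilde\lambda_c\Delta_k}B_k-1\big),\qquad
\hat p_n:=\hat q_n/\hat\lambda_n,\qquad f_\Gamma:=\one_{\Gamma\setminus\{0\}}.
\]

\begin{thm}\label{thm:joint}
Adopt the setting of Theorem \ref{thm:NF}.
\begin{enumerate}
\item[(a)] In $\R\times\ell^\infty(\R\setminus\{0\})^2\times\ell^\infty(\R)^2$,
\[
\sqrt T\big(\hat\lambda_n-\lambda,\ \hat{\boldsymbol q}_n-\boldsymbol q,\ \hat{\boldsymbol p}_n-\boldsymbol p,\ \widehat N_n-N,\ \widehat F_n-F\big)
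\to^{\mathcal L}\big(\mathbb L(f_\infty),\ \mathbb L_{\boldsymbol q},\ \mathbb L_{\boldsymbol p},\ \mathbb B^N,\ \mathbb G^F\big),
\]
where $\mathbb L_{\boldsymbol q}(y):=\mathbb L(\one_{\{y\}})$ and $\mathbb L_{\boldsymbol p}:=\lambda^{-1}(\mathbb L_{\boldsymbol q}-\boldsymbol p\,\mathbb L(f_\infty))$.
\item[(b)] Suppose that the atoms of $\nu$ lie in $\Gamma$, and allow $\bar d_n$ to depend on $\Gamma$. Then, jointly with (a),
\[
\sqrt T\,(\hat q_n-q,\ \hat p_n-p)\to^{\mathcal L}\big(\mathbb L(f_\Gamma),\ \lambda^{-1}\mathbb L(f_\Gamma-pf_\infty)\big).
\]
\end{enumerate}
\end{thm}

Since $\Pr(\hat\gamma_n=\gamma)\to1$, the coordinate $\hat\gamma_n-\gamma$ can be appended with any normalisation, and its limit is zero.

\section{Proofs}\label{sec:proofs}

Section \ref{sec:stab} is deterministic. Section \ref{sec:fixed} analyses the estimator for a fixed $d$, uniformly in the parameters. The remaining sections prove the results of Section \ref{sec:main} in order. The value of the constant $C$ may change from line to line.

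\subsection{A stability inequality in the Kolmogorov norm}\label{sec:stab}

For a bounded measurable function $f\ge0$ put
\[
\Av(f):=\sup_{U>0}\frac1{2U}\int_{-U}^Uf(v)\,dv .
\]
This is subadditive and invariant under dilations. The function $W(v):=1/(1+v^2)$ is a mixture of indicators of symmetric intervals, so $\int Wf\le\pi\Av(f)$. Integration by parts in $x$ gives
\[
\frac1U\int e^{-v^2/2U^2}|\FT\tau(v)|^2dv=\sqrt{2\pi}\iint e^{-U^2(x-y)^2/2}\,\tau(dx)\tau(dy)\le C\norm\tau\Kn\tau ,
\]
and therefore
\begin{equation}\label{eq:L2}
\Av(|\FT\tau|^2)\le C\norm\tau\Kn\tau .
\end{equation}

A finite, possibly empty, grid $x_1<\dots<x_r$ cuts the line into open intervals, which we call cells. With $x_0:=-\infty$, put $\tau^\flat:=\sum_{j=1}^r\tau(x_{j-1},x_j]\,\delta_{x_j}$. Then
\begin{equation}\label{eq:flat}
\norm{\tau^\flat}\le\norm\tau,\qquad \Kn{\tau-\tau^\flat}=\max_{\text{cells }J}\Kn{\tau|_J}.
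\end{equation}
For a positive measure $\rho$, the points $\min\{x:\rho(-\infty,x]\ge j\delta\}$ with $1\le j<\norm\rho/\delta$ form its \emph{$\delta$-grid}. This grid has at most $\norm\rho/\delta$ points, and each of its cells has $\rho$-mass at most $\delta$.

The first lemma says that a Fourier--Stieltjes transform cannot be large often without also taking intermediate values often.

\begin{lem}\label{lem:level}
Let $\tau$ be a complex measure with $\norm\tau\le M$. Suppose that $g:=\FT\tau$ is real and $g(0)=0$. Put $A:=\{g>2\}$ and $B:=\{1<g\le2\}$. Then $\Av(\one_A)\le e^{CM}\Av(\one_B)$ for a universal $C$.
\end{lem}

\begin{proof}
Let $\alpha:=\Av(\one_A)$ and $\beta:=\Av(\one_B)$. We may assume $\alpha>0$, and then $M>2$. The density of $A$ in $[-U,U]$ is continuous in $U$ and vanishes for small $U$, so it takes the value $\alpha/2$. After a dilation, $A\cap[-1,1]$ has Lebesgue measure $\alpha\le1$.

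Write $\chi:=\one_A$, $\nabla_uf:=f(\cdot+u)-f$ and $\omega(u):=\int W|\nabla_u\chi|$. The function $\omega$ is continuous and $\omega(0)=0$. For $0<a\le1$ and $k:=\lceil2/a\rceil\le3/a$, splitting a shift into $k$ equal parts gives
\[
\alpha\le\alpha(2-\alpha)=\int_0^2\!\!\int_{-1}^{1-t}|\nabla_t\chi(v)|\,dv\,dt\le\int_0^22k\,\omega(t/k)\,dt\le\frac{12}a\max_{[0,a]}\omega .
\]
Hence for each $\varepsilon\in(0,\alpha/12]$ there is $u\in(0,1]$ with
\begin{equation}\label{eq:u}
\omega(u)=\varepsilon,\qquad u\alpha\le12\varepsilon .
\end{equation}
Fix such a pair. We have $W(\cdot\pm u)\le CW$, $|\nabla_uW|\le CuW$ and $|\nabla_{-u}\nabla_uW|\le Cu^2W$. For $\phi:=W\chi$,
\[
\nabla_u\phi=W\nabla_u\chi+\chi(\cdot+u)\nabla_uW,\qquad\text{so}\qquad\norm{\nabla_u\phi}_1\le\varepsilon+Cu\alpha\le C\varepsilon .
\]
We bound $I:=\int\nabla_ug\,\nabla_u\phi$ from both sides.

The product $\nabla_ug\,\nabla_u\chi$ is non-negative. It is at least $1$ at $v$ if exactly one of $v$, $v+u$ lies in $A$ and neither lies in $B$. Therefore $\int W\,\nabla_ug\,\nabla_u\chi\ge\varepsilon-C\beta$. The rest of $I$ equals
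\[
\int g\,\nabla_{-u}\big[\chi(\cdot+u)\nabla_uW\big]=\int g\,\big[\chi\,\nabla_{-u}\nabla_uW-\nabla_u\chi\,\nabla_uW\big].
\]
Its modulus is at most $CM(u^2\alpha+u\varepsilon)\le CM\varepsilon^2/\alpha$, by \eqref{eq:u}. So there is a universal $C_1\geq12$ such that
\begin{equation}\label{eq:range}
I\ge\varepsilon/2\qquad\text{whenever}\qquad C_1\beta<\varepsilon<\alpha/(C_1M).
\end{equation}

On the other hand, $I=\int g\,\nabla_{-u}\nabla_u\phi=\int|e^{iux}-1|^2\,\FT\phi(x)\,\tau(dx)$. The function $b:=|\FT\phi|$ does not depend on $\varepsilon$, and $|e^{iux}-1|\,b(x)\le\norm{\nabla_u\phi}_1\le C\varepsilon$. Thus the integrand has modulus at most $C\min\{b,\varepsilon^2/b\}$. For $\varepsilon$ in the range \eqref{eq:range} we obtain
\[
1\le C\int\min\{b(x)/\varepsilon,\ \varepsilon/b(x)\}\,|\tau|(dx).
\]
The integral of the minimum against $d\varepsilon/\varepsilon$ over $(0,\infty)$ is at most $2$. Hence the range \eqref{eq:range} has logarithmic length at most $CM$, that is, $\alpha\le C_1^2Me^{CM}\beta$. Since $M>2$, this proves the lemma.
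\end{proof}

The second lemma leads back from averages over frequencies to the Kolmogorov norm.

\begin{lem}\label{lem:conv}
Every measure $\tau$ satisfies $\Kn{\tau^2}\le C\norm\tau\,\Av(|\FT\tau|)$, with a universal $C$.
\end{lem}

\begin{proof}
Let $D(\tau)$ be the supremum of $|\int f((x-z)/h)\,\tau(dx)|$ over $z\in\R$, $h>0$ and $f\in C^2(\R)$ supported in $[-1,1]$ with $|f''|\le1$. Such $f$ satisfy $|\FT f|\le CW$. Fourier inversion and integration by parts give, respectively,
\[
D(\tau)\le C\Av(|\FT\tau|),\qquad D(\tau)\le C\Kn\tau .
\]
Letting $h\to0$ or $h\to\infty$ shows that $|\tau\{x\}|$ and $|\tau(\R)|$ are at most $CD(\tau)$.

We first show that measures $\alpha,\beta$ carried by a common set $E$ of $r$ points satisfy
\begin{equation}\label{eq:finite}
|(\alpha\otimes\beta)\{x\le y\}|\le Cr\,D(\alpha)D(\beta).
\end{equation}
Write $2\cdot\one\{x\le y\}=1+\one\{x=y\}+\operatorname{sign}(y-x)$. The first two terms obey the bound. For the third, fix a smooth even probability density $\phi$ supported in $[-1,1]$ and put $\phi_{z,h}:=\phi((\cdot-z)/h)$. Since $\int\phi_{z,h}(x)\phi_{z,h}(y)\,dz=h\,(\phi*\phi)((y-x)/h)$,
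\[
\operatorname{sign}(y-x)=2\int_0^\infty\!\!\int_\R(y-x)\,\phi_{z,h}(x)\phi_{z,h}(y)\,\frac{dz\,dh}{h^3}.
\]
For any $x_0$, the integral of $(y-x)\phi_{z,h}(x)\phi_{z,h}(y)$ against $\alpha\otimes\beta$ is
\[
A(z,h):=\alpha(\phi_{z,h})\,\beta\big((\cdot-x_0)\phi_{z,h}\big)-\alpha\big((\cdot-x_0)\phi_{z,h}\big)\,\beta(\phi_{z,h}).
\]
It vanishes if $E\cap[z-h,z+h]$ has fewer than two points. Otherwise, let $l=l(z,h)\le2h$ be the diameter of this set and take $x_0$ in it. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Multiplying $(\cdot-x_0)\phi_{z,h}$ by $\chi((\cdot-x_0)/l)$ does not change its values on $E$. The product is supported in an interval of length $4l$ and has second derivative bounded by $C/l$. Hence $|A(z,h)|\le C\,l(z,h)\,D(\alpha)D(\beta)$.

Now $l(z,h)$ is the sum of the distances between consecutive points of $E$ lying in $[z-h,z+h]$. A consecutive pair at distance $a$ contributes $\int_{a/2}^\infty a(2h-a)h^{-3}dh=2$ to $\iint l(z,h)h^{-3}dz\,dh$. There are fewer than $r$ such pairs, and \eqref{eq:finite} follows.

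For general $\tau$, take $\delta>D(\tau)$ and use the $\delta$-grid of $|\tau|$. By \eqref{eq:flat}, $\Kn{\tau-\tau^\flat}\le\delta$. So $D(\tau^\flat)\le C\delta$ and $\Kn{\tau^2-(\tau^\flat)^2}\le2\norm\tau\delta$. Apply \eqref{eq:finite} to $\tau^\flat$ and its image under $y\mapsto t-y$, with $r\le2\norm\tau/\delta$. This gives $|(\tau^\flat)^2(-\infty,t]|\le C\norm\tau\delta$ for every $t$. Let $\delta\downarrow D(\tau)$.
\end{proof}

\begin{thm}\label{thm:stab}
Let $G$ be a probability measure on $[1,S+1]$, let $b\in\R$, and let $\vartheta$ be a measure with $\vartheta(\R)=0$ and $\norm\vartheta\le M$. Put $Q:=\int\delta_{bs}*e^{s\vartheta}\,G(ds)-\delta_0$. For every integer $k\ge1$,
\[
\one\{b\ne0\}+\Kn{\vartheta^k}\le C\Kn{Q^k},
\]
where $C$ depends only on $k$, $M$ and $S$.
\end{thm}

\begin{proof}
We have $\FT Q(v)=h(z(v))$, where $z(v):=ibv+\FT\vartheta(v)$ and $h(z):=\int e^{sz}G(ds)-1$. Since $h(0)=0$ and $h'(0)\ge1$, there is $a\in(0,1/2]$, depending only on $S$, such that
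\begin{equation}\label{eq:h}
|h(z)|\ge|z|/2\qquad\text{for }|z|\le2a .
\end{equation}
Take a smooth compactly supported $\chi$ with values in $[0,1]$ and equal to $1$ on $[-M-1,M+1]$. Put
\[
g(v):=\chi(bv)\,|z(v)|^2/a^2+3\,(1-\chi(bv)).
\]
The functions $y^j\chi(y)$, $j=0,1,2$, are Fourier transforms of integrable functions. Expanding $|z|^2$ therefore shows that $g$ is the transform of a complex measure of norm at most $C$, whatever the value of $b$. Also $g(0)=0$. Where $\chi(bv)\neq1$ we have $|z(v)|\ge1$, so both $g$ and $|z|^2/a^2$ exceed $2$ there. The sets in Lemma \ref{lem:level} are thus $A=\{|z|^2>2a^2\}$ and $B=\{a^2<|z|^2\le2a^2\}$. On $B$ we have $|\FT Q|\ge a/2$. That lemma and \eqref{eq:L2} give
\[
\Av(\one_A)\le C\Av(|\FT Q|^{2k})\le C\Kn{Q^k}.
\]
If $b\ne0$, the complement of $A$ is bounded. Then $\Av(\one_A)=1$, and the claim follows because $\Kn{\vartheta^k}\le M^k$.

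Let $b=0$. By \eqref{eq:h}, $|\FT\vartheta|^{2k}\le M^{2k}\one_A+4^k|\FT Q|^{2k}$. Lemma \ref{lem:conv} with $\tau=\vartheta^{2k}$ gives $\Kn{\vartheta^{4k}}\le C\Kn{Q^k}$. Let $h_1$ be the Taylor polynomial of degree $3k-1$ of $(z/h(z))^k$ at $0$. Then
\[
z^k=h_1(z)\,h(z)^k+h_2(z)\,z^{4k}
\]
with $h_2$ entire. By \eqref{eq:h} and Cauchy's estimates, $h_1$ and $h_2$ are bounded on each disc by constants not depending on $G$. So $\norm{h_1(\vartheta)}+\norm{h_2(\vartheta)}\le C$. Substitute $\vartheta$ for $z$, note that $h(\vartheta)=Q$, and use \eqref{eq:ideal}.
\end{proof}

\subsection{Convergence for a fixed number of contrasts}\label{sec:fixed}

\begin{lem}\label{lem:sum}
Let $T\ge1$ and let $\rho_k$ be independent random measures with $\norm{\rho_k}\le1$. Suppose that $\bar\rho:=T^{-1}\sum_k\E|\rho_k|$ has mass at most $1$, and put $\mathbb S:=T^{-1/2}\sum_k(\rho_k-\E\rho_k)$. The following hold with a universal $C$.
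\begin{enumerate}
\item[(a)] If all cells of a grid have $\bar\rho$-mass at most $\delta$, then $\E\Kn{\mathbb S-\mathbb S^\flat}^4\le C(\delta+1/T)$. In particular $\E\Kn{\mathbb S}^4\le C$.
\item[(b)] There is a random variable $\Xi$ with $\E\,\Xi\le C$ such that, simultaneously for all measures $\tau$,
\[
\Kn{\tau*\mathbb S}\le\Xi\,T^{-1/6}\big(\norm\tau+T^{1/2}\Kn\tau\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Fix a cell $J$ and put $b_k:=|\rho_k|(J)\le1$. Symmetrise with independent random signs and condition on the $\rho_k$. Each $\rho_k|_J$ is an average of measures $\pm b_k\delta_y$, so by Jensen's inequality it suffices to bound the symmetrised sum for such measures. After ordering their locations, its Kolmogorov norm is at most the largest modulus of the partial sums of a Rademacher series with coefficients $b_k$. The inequalities of Doob and Khintchine give
\[
\E\Kn{\mathbb S|_J}^4\le CT^{-2}\,\E\Big(\sum_kb_k^2\Big)^2\le C\big(\bar\rho(J)^2+\bar\rho(J)/T\big).
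\]
Summing over the cells and using \eqref{eq:flat} proves (a). The last assertion of (a) is the case of the empty grid.

For (b), use the $\delta$-grid of $\bar\rho$ with $\delta=T^{-2/3}$. By the Cauchy--Schwarz inequality, $\E\norm{\mathbb S^\flat}\le\sum_j\bar\rho(x_{j-1},x_j]^{1/2}\le T^{1/3}$. By (a), $\E\Kn{\mathbb S-\mathbb S^\flat}\le CT^{-1/6}$. It remains to note that $\Kn{\tau*\mathbb S}\le\norm\tau\Kn{\mathbb S-\mathbb S^\flat}+\norm{\mathbb S^\flat}\Kn\tau$.
\end{proof}

For the rest of this section Assumption A holds. The symbols $O_{\Pr}$ and $o_{\Pr}$ refer to a fixed $d$, and are uniform over all $(\gamma,\nu)$ with $\lambda\le d$. Write $\vartheta:=\mu-\tilde\mu$.

\begin{lem}\label{lem:pilot}
Uniformly in the same sense, $\Pr(\hat\gamma_n=\gamma)\to1$. Moreover, $\Kn\vartheta=O_{\Pr}(T^{-1/2})$ and $\Kn{\vartheta^2}=O_{\Pr}(T^{-2/3})$.
\end{lem}

\begin{proof}
For non-random $(\gamma',\nu')$, let $Q(\gamma',\nu'):=\E\Psi(\gamma',\nu')$. This is the measure of Theorem \ref{thm:stab} for $b=\gamma-\gamma'$, the measure $\mu-\mu'$, the empirical law $G$ of the $s_j$, and $M=4d$. We have
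\begin{equation}\label{eq:series}
\Psi-Q=\sum_{l\ge0}\frac{(-\mu')^l}{l!}*E_l(\gamma'),\qquad
E_l(\gamma'):=\frac1m\sum_js_j^l\big(\delta_{Z'_j-\gamma's_j}-\E\delta_{Z'_j-\gamma's_j}\big).
\end{equation}
The half-planes $\{(z,s):z-\gamma's\le t\}$ form a Vapnik--Chervonenkis class. Symmetrisation and the entropy bound for Rademacher processes \cite[Sections 2.2, 2.3 and 2.6]{VW96} require only independence of the summands, and give $\E\sup_{\gamma'}\Kn{E_l(\gamma')}\le C(S+1)^lm^{-1/2}$. With \eqref{eq:m} and $\norm{\mu'}\le2d$, it follows that
\begin{equation}\label{eq:unif1}
\sup_{\gamma',\nu'}\Kn{\Psi-Q}=O_{\Pr}(T^{-1/2}).
\end{equation}
Next apply Lemma \ref{lem:sum}(b) to $\rho_j=(s_j/(S+1))^l\delta_{Z'_j-\gamma s_j}$ and sum the series \eqref{eq:series}. Simultaneously for all $\tau$ and $\nu'$,
\begin{equation}\label{eq:unif2}
\Kn{\tau*(\Psi-Q)(\gamma,\nu')}\le O_{\Pr}(T^{-2/3})\big(\norm\tau+T^{1/2}\Kn\tau\big).
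\end{equation}
The total variations of $\Psi$ and $Q$ are bounded by a constant, and $Q(\gamma,\nu)=0$. So \eqref{eq:unif1}, and \eqref{eq:unif2} with $\tau=\Psi(\gamma,\nu)$, show that the criterion \eqref{eq:crit} is $O_{\Pr}(1)$ at $(\gamma,\nu)$. It is therefore $O_{\Pr}(1)$ at the pilot.

Let $\tilde\Psi$ and $\tilde Q$ be the values of $\Psi$ and $Q$ at the pilot. By \eqref{eq:unif1}, $\Kn{\tilde Q}=O_{\Pr}(T^{-1/2})$. Theorem \ref{thm:stab} with $k=1$ gives the first two claims. On the event $\hat\gamma_n=\gamma$, apply \eqref{eq:unif2} with $\tau=\tilde\Psi+\tilde Q$ to the identity
\[
\tilde Q^2=\tilde\Psi^2-(\tilde\Psi+\tilde Q)*(\tilde\Psi-\tilde Q).
\]
This gives $\Kn{\tilde Q^2}=O_{\Pr}(T^{-2/3})$, and Theorem \ref{thm:stab} with $k=2$ gives the last claim.
\end{proof}

We now describe the limit of the regression. Let $\mathcal H$ be the Hilbert space obtained by completing $C_c\otimes\Bd$, modulo null vectors, under
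\[
\langle w\otimes f,\ w'\otimes g\rangle:=\int w(s)w'(s)V_s(f,g)\,H(ds).
\]
Let $\mathcal C$ be the closed span of the tensors $w\otimes g$ with $H(w)=0$. Put $w_0:=u_0/H(u_0)$, $w_i:=u_i-H(u_i)w_0$ and $c_i:=w_i\otimes f_{y_i}$ for $i\ge1$. The families allowed in \eqref{eq:VH} are exactly the sums of $w_0\otimes f$ and finitely many of the tensors spanning $\mathcal C$. Hence $V_H(f)$ is the squared norm of the projection of $w_0\otimes f$ on $\mathcal C^\perp$. In particular $V_H$ is a quadratic form.

By dominated convergence, $g\mapsto w\otimes g$ is continuous under bounded pointwise convergence of sequences. By the monotone class theorem, each $w\otimes g$ lies in the closed span of the $w\otimes f_y$, $y\in\mathbb Q$. Approximating $w$ by the $u_i$ shows that $\mathcal H$ is separable and that the $c_i$ span a dense subspace of $\mathcal C$.

Define
\[
\bar V_d(f):=\min_{\beta\in\R^d}\Big\{\Big\|w_0\otimes f-\sum_{i\le d}\beta_ic_i\Big\|_{\mathcal H}^2+\frac{|\beta|^2}d\Big\}.
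\]
The minimiser is $\beta(f)=\Sigma^{-1}K(f)$, where $\Sigma:=(\langle c_i,c_j\rangle)_{i,j\le d}+d^{-1}\mathrm{Id}$ and $K(f):=(\langle w_0\otimes f,c_i\rangle)_{i\le d}$. Let $e_d(f):=w_0\otimes f-\sum_i\beta_i(f)c_i$. Then
\begin{equation}\label{eq:sandwich}
V_H(f)\le\norm{e_d(f)}_{\mathcal H}^2\le\bar V_d(f)\le\norm{w_0\otimes f}_{\mathcal H}^2,\qquad\bar V_d(f)\downarrow V_H(f)\ \text{ as }d\to\infty .
\end{equation}
Let $\mathbb B_d^\nu$ be the centred Gaussian process on $(-\infty,\infty]$ with covariance $\langle e_d(f_t),e_d(f_{t'})\rangle$.

Put $\varrho_\nu:=e^{2S\nu}$. For $0<s\le S$ and a Borel set $J\not\ni0$,
\begin{equation}\label{eq:dom}
(P_s*|P_{-s}|)(J)\le e^{2s\nu}(J)\le(s/S)\,\varrho_\nu(J).
\end{equation}
Since $|\psi_{s,\one_J}|\le e^{2\lambda S}$, it follows that $\norm{w_0\otimes\one_J}_{\mathcal H}^2\le C\varrho_\nu(J)$. Consider any centred Gaussian process $\mathbb X$, indexed by the $f_t$, whose covariance form is at most $\norm{w_0\otimes\cdot}_{\mathcal H}^2$. By Dudley's entropy bound, it has a tight c\`adl\`ag version and
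\begin{equation}\label{eq:modulus}
\E\sup_{\varrho_\nu(t',t]\le\delta}|\mathbb X(t)-\mathbb X(t')|\le C\delta^{1/4},\qquad\mathbb X(-\infty):=0 .
\end{equation}
Here $C$ depends only on $S$, $H$ and an upper bound for $\lambda$. By \eqref{eq:sandwich}, this applies to $\mathbb B^N$ and to every $\mathbb B_d^\nu$.

\begin{prop}\label{prop:fixed}
For fixed $d$, the bounded Lipschitz distance in $\ell^\infty(-\infty,\infty]$ between $\sqrt T(\widehat N_n-N)$ and $\mathbb B_d^\nu$ tends to zero, uniformly over $(\gamma,\nu)$ with $\lambda\le d$.
\end{prop}

\begin{proof}
The functions $w_{i,n}$, $0\le i\le d$, converge uniformly to $w_i$ and are supported in a common interval $[0,S']$. Only the indices $k$ with $\Delta_k\le S'$ matter. Put $R_k:=P_{-\Delta_k}*\delta_{Z_k-\gamma\Delta_k}-\delta_0$. For these $k$ and $f,g\in\Bd$,
\[
\E R_k=0,\qquad \E R_k(f)R_k(g)=\Delta_kV_{\Delta_k}(f,g),\qquad\norm{R_k}\le C,\qquad\E\norm{R_k}\le C\Delta_k .
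\]
The last bound holds because $R_k=P_{-\Delta_k}-\delta_0$ unless a jump occurs. So Lemma \ref{lem:sum} applies, after division by a constant, to the $R_k$ multiplied by bounded functions of $(\Delta_k,Z_k)$. We work on the event $\hat\gamma_n=\gamma$, where
\begin{equation}\label{eq:R}
\tilde R_k=R_k+(e^{\Delta_k\vartheta}-\delta_0)+\sum_{l\ge1}\frac{\vartheta^l}{l!}*\Delta_k^lR_k .
\end{equation}

\emph{Linearisation.} Multiply \eqref{eq:R} by $w(\Delta_k)/T$, where $w=w_{i,n}$, and sum over $k$. The second term gives $H_n(w)\vartheta$ plus the convolution of $\vartheta^2$ with a measure of bounded norm. For the third term, apply Lemma \ref{lem:sum}(b) to $w(\Delta_k)(\Delta_k/S')^lR_k$ with $\tau=\vartheta^l$, and sum over $l$. By Lemma \ref{lem:pilot},
\begin{equation}\label{eq:lin}
\Big\|\frac1T\sum_kw(\Delta_k)(\tilde R_k-R_k)-H_n(w)\,\vartheta\Big\|_K=O_{\Pr}(T^{-2/3}).
\end{equation}
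Note that $|\tau(f_t)|\le3\Kn\tau$, that $\vartheta(f_t)=N(t)-\tilde\nu(f_t)$, and that $H_n(w_{i,n})$ is $1$ for $i=0$ and $0$ otherwise. Define $\xi_k^\circ$ like $\xi_k$, with $R_k$ in place of $\tilde R_k$. Then \eqref{eq:lin} gives $\sqrt T\bar\xi=T^{-1/2}\sum_k\xi^\circ_k+o_{\Pr}(1)=O_{\Pr}(1)$. With \eqref{eq:est} it also gives, uniformly in $t$,
\[
\sqrt T(\widehat N_n-N)(t)=\frac1{\sqrt T}\sum_kw_{0,n}(\Delta_k)R_k(f_t)-\widehat K(t)^\top\widehat\Sigma^{-1}\sqrt T\,\bar\xi+o_{\Pr}(1),
\]
where $\widehat K(t):=T^{-1}\sum_kw_{0,n}(\Delta_k)\tilde R_k(f_t)\,\xi_k$.

\emph{The regression coefficients.} By \eqref{eq:R}, $\Kn{\tilde R_k-R_k}\le C\Delta_k\Kn\vartheta$. Replacing $\tilde R_k$ by $R_k$ therefore changes $\widehat K$ and $\widehat\Sigma$ by $O_{\Pr}(T^{-1/2})$. By Lemma \ref{lem:sum}(a), applied to $w_{j,n}(\Delta_k)\xi^\circ_{k,i}R_k$, the resulting averages are within $O_{\Pr}(T^{-1/2})$ of their means, uniformly in $t$. These means have the form
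\[
\int w_{j,n}(s)\,w_{i,n}(s)\,V_s(f_t,f_{t'})\,H_n(ds).
\]
The integrands are bounded and equicontinuous, uniformly in $n,t,t'$ and $\nu$, and have a common compact support. So the integrals converge uniformly to $\langle w_j\otimes f_t,w_i\otimes f_{t'}\rangle$. Both $\widehat\Sigma$ and $\Sigma$ dominate $d^{-1}\mathrm{Id}$. Hence, uniformly in $t$,
\begin{equation}\label{eq:aslin}
\sqrt T(\widehat N_n-N)(t)=\frac1{\sqrt T}\sum_k\big(w_{0,n}(\Delta_k)R_k(f_t)-\beta(f_t)^\top\xi_k^\circ\big)+o_{\Pr}(1).
\end{equation}
The covariance of the sum is uniformly within $o(1)$ of that of $\mathbb B_d^\nu$.

\emph{Gaussian approximation.} Take the $\delta$-grid of $\varrho_\nu$, which has at most $C/\delta$ points. Replace each $t$ by the largest grid point not exceeding it, or by $-\infty$ if there is none. This changes the sum in \eqref{eq:aslin} by at most $C(\delta+1/T)^{1/4}$ in expected supremum norm. For its first part this follows from Lemma \ref{lem:sum}(a), applied to the restrictions of the $R_k$ to $\R\setminus\{0\}$, and from \eqref{eq:dom}. For its second part use $|\beta(f_t)-\beta(f_{t'})|^2\le C\varrho_\nu(t',t]$. By \eqref{eq:modulus} the same bound holds for $\mathbb B_d^\nu$.

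On the grid, the summands are independent, centred and bounded by $CT^{-1/2}$. Any sequence of parameters has a subsequence along which the size of the grid is constant and the covariance matrices converge. Along it, Lindeberg's theorem shows that the two discretised processes have the same limit law. So their distance tends to zero uniformly in the parameters. Let $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:NF}}\label{sec:NF}

Let $\epsilon_n(d)$ be the supremum, over $(\gamma,\nu)$ with $\lambda\le d$, of the distance in Proposition \ref{prop:fixed} plus $\Pr(\hat\gamma_n\ne\gamma)$. It involves no unknown parameter, and it tends to zero for each $d$. Let $\bar d_n$ be the largest $d\le n$ with $\max_{d'\le d}\epsilon_n(d')\le1/d$, or $1$ if there is none. Then $\bar d_n\to\infty$, and $\epsilon_n(d_n)\to0$ whenever $d_n\le\bar d_n$.

Fix $(\gamma,\nu)$. Eventually $\lambda\le d_n$. By \eqref{eq:sandwich} and \eqref{eq:modulus}, $\mathbb B^\nu_{d_n}\to^{\mathcal L}\mathbb B^N$. This proves the claims for $\hat\gamma_n$ and $\widehat N_n$, the latter in $\ell^\infty(-\infty,\infty]$. In particular $\hat\lambda_n\to\lambda$ in probability. Define $D_\nu x:=\lambda^{-1}(x-F\,x(\infty))$. When $\hat\lambda_n\ne0$,
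\begin{equation}\label{eq:ratio}
\widehat F_n-F=(\lambda/\hat\lambda_n)\,D_\nu(\widehat N_n-N).
\end{equation}
Slutsky's lemma gives the convergence of $\sqrt T(\widehat F_n-F)$ to $D_\nu\mathbb B^N=\mathbb G^F$, jointly with that of $\sqrt T(\widehat N_n-N)$.\qed

\subsection{Proof of Theorem \ref{thm:eff}}

The least favourable directions need not be absolutely continuous with respect to $\nu$, so moving along them may destroy positivity. We therefore first move to a nearby measure $\nu_\eta\ge\nu$. We also give $\nu_\eta$ a heavy tail, which makes the long gaps uninformative.

Let $\kappa_1,\dots,\kappa_r$ be measures with no atom at $0$. Let $\bar\kappa$ be a probability measure with no atom at $0$ such that $|\kappa_i|\le C\bar\kappa$. Let $\kappa^*$ be the law of the product of two independent variables, one with law $\bar\kappa$ and one standard Cauchy. For $\eta>0$ put $\nu_\eta:=\nu+\eta(\bar\kappa+\kappa^*)$.

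\begin{lem}\label{lem:LAN}
Let $H_n\to H$ vaguely, where $H=0$ is allowed. For $h\in\R^r$ write $\kappa:=\sum_ih_i\kappa_i$. The function
\[
I_s:=\sup_{f\in\Bd}\big\{2\kappa(f)-V_s^{\nu_\eta}(f)\big\}
\]
is bounded and continuous on $[0,\infty)$, and $\int I_s\,H(ds)=h^\top Jh$ for a positive semidefinite matrix $J$. Under $\nu_\eta$, the log-likelihood ratio of the observations for $\nu_\eta+T^{-1/2}\kappa$ against $\nu_\eta$ is $h^\top U_n-\frac12h^\top Jh+o_{\Pr}(1)$, where $U_n\to^{\mathcal L}\mathcal N(0,J)$.
\end{lem}

\begin{proof}
We may take $\gamma=0$. In this proof $P_s$, $\psi_{s,f}$, $V_s$ and expectations refer to $\nu_\eta$, and constants may depend on $\eta$ and $\kappa$. Put $\epsilon:=T^{-1/2}$, $b:=d\kappa/d\nu_\eta\in\Bd$ and $\kappa_0:=\kappa-\kappa(\R)\delta_0$.

\emph{Information.} Let $M_s:=\sum_{j\le\Pi_s}b(Y_j)-s\kappa(\R)$ and $\dot l_s:=\E[M_s\mid X_s]$. For bounded $\psi$, Mecke's formula gives
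\begin{equation}\label{eq:mecke}
\E[\psi(X_s)\,\dot l_s]=s\,(\kappa_0*P_s)(\psi).
\end{equation}
A bounded $\psi$ with $P_s(\psi)=0$ equals $\psi_{s,f}$ for $f(y):=\E\psi(X_s+y)$, and then \eqref{eq:mecke} equals $s\kappa(f)$. Such $\psi$ are dense among the centred functions in $L^2(P_s)$. Hence $\E\dot l_s^2=sI_s$ for $s>0$. Also $I_0=\nu_\eta(b^2)$. So $I_s$ is a non-negative quadratic form in $h$.

By Jensen's inequality and the choice $f=b$, we have $2\kappa(b)-V_s(b)\le I_s\le I_0$. This gives boundedness, and continuity at $0$. By \eqref{eq:mecke}, $\dot l_s$ is the density of $s\kappa_0*P_s$ with respect to $P_s$, evaluated at $X_s$. Both measures are continuous in $s$ for total variation, so the law of $\dot l_s$ is weakly continuous in $s$. As $\E\dot l_s^4\le\E M_s^4\le C(s+s^2)$, the function $I_s$ is continuous on $(0,\infty)$.

\emph{Likelihood ratios.} For $s\le T$, the likelihood ratio of $X_s$ is $L_s:=\E[\Lambda_s\mid X_s]$, where $\Lambda_s:=e^{-\epsilon s\kappa(\R)}\prod_{j\le\Pi_s}(1+\epsilon b(Y_j))$. We have $\E\Lambda_s^j=\exp\{s\,\nu_\eta((1+\epsilon b)^j-1-j\epsilon b)\}$ and $\E\Lambda_sM_s=\epsilon s\,\nu_\eta(b^2)$. Expanding the powers, and using $s\epsilon^2\le1$ and Jensen's inequality, gives
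\begin{equation}\label{eq:L}
\E(L_s-1-\epsilon\dot l_s)^2\le C\epsilon^4s^2,\qquad\E(L_s-1)^4\le C\epsilon^4(s+s^2).
\end{equation}
Let $L^{(k)}$ and $\dot l^{(k)}$ be the versions of $L_{\Delta_k}$ and $\dot l_{\Delta_k}$ computed from $Z_k$. Choose $S_n\to\infty$ so slowly that $S_n/T\to0$ and $\int_{[0,S_n]}I_s\,dH_n\to h^\top Jh$ for all $h$.

\emph{Short gaps.} In this paragraph, sums run over the $k$ with $\Delta_k\le S_n$. By \eqref{eq:L}, $\sum(L^{(k)}-1)=\epsilon\sum\dot l^{(k)}+o_{\Pr}(1)$ and $\sum\E(L^{(k)}-1)^4\to0$. Hence $\max|L^{(k)}-1|\to0$ and $\sum(L^{(k)}-1)^2\to h^\top Jh$ in probability. The sum $\epsilon\sum\dot l^{(k)}$ is linear in $h$, and we write it as $h^\top U_n$. By Lyapunov's theorem it converges to $\mathcal N(0,h^\top Jh)$. Taylor's formula for the logarithm gives the asserted expansion for $\sum\log L^{(k)}$.

\emph{Long gaps.} Let $C_s:=\exp(\eta s(\kappa^*-\delta_0))$. This is a mixture of centred Cauchy laws with scale $\sum_{j=1}^\Pi|Y'_j|$, where $\Pi$ is Poisson with mean $\eta s$ and $Y'_0,Y'_1,\dots$ are independent with law $\bar\kappa$. Shifting a Cauchy law of scale $\sigma\ge0$ by $y\neq0$ changes it by at most $\min\{2,|y|/\sigma\}\le3|y|/(|y|+\sigma)$ in total variation norm. By exchangeability,
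\[
\norm{\kappa_0*C_s}\le C\,\E\frac{|Y'_0|}{\sum_{j=0}^\Pi|Y'_j|}=C\,\E\frac1{\Pi+1}\le\frac Cs .
\]
For large $n$ and $0\le\theta\le\epsilon$, the law of $X_s$ under $\nu_\eta+\theta\kappa$ is the convolution of $C_s$ with a probability measure. Its derivative in $\theta$ is its convolution with $s\kappa_0$, and so has norm at most $C$. Thus $\E|L_s-1|\le C\epsilon$. For $1\le s\le T$, H\"older's inequality and \eqref{eq:L} give
\[
\E(L_s-1)^2\le(\E|L_s-1|)^{2/3}\big(\E(L_s-1)^4\big)^{1/3}\le C\epsilon^2s^{2/3}.
\]
The product of the $L^{(k)}$ over $\Delta_k>S_n$ therefore has mean $1$ and variance at most $\exp(CS_n^{-1/3})-1$. It tends to $1$ in probability.
\end{proof}

We use the following case of the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW96}. Suppose that experiments indexed by $h\in\R^r$ have an expansion as in Lemma \ref{lem:LAN} with $J=\mathrm{Id}$. Suppose that parameters $\Theta_n(h)$, with values in a space of bounded functions, satisfy $\sqrt T(\Theta_n(h)-\Theta_n(0))\to\dot\Theta h$ in norm, for a linear map $\dot\Theta$. Then for all estimators with measurable coordinates and all subconvex $\ell$,
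\begin{equation}\label{eq:LAM}
\sup_{A\subset\R^r\text{ finite}}\ \liminf_n\ \max_{h\in A}\E_h\,\ell\big(\sqrt T(\bar\Theta_n-\Theta_n(h))\big)\ge\E\,\ell(\dot\Theta\zeta),\qquad\zeta\sim\mathcal N(0,\mathrm{Id}).
\end{equation}
The bound also holds if $J\le\mathrm{Id}$. Indeed, one may add to the data an independent observation with law $\mathcal N((\mathrm{Id}-J)^{1/2}h,\mathrm{Id})$.

\medskip
\emph{Lower bound in (a).} Let $g_1,g_2,\dots$ be an orthonormal basis of $\mathcal C^\perp$, and put $\kappa_i(f):=\langle g_i,w_0\otimes f\rangle$. This functional on $\Bd$ is bounded, and continuous under bounded pointwise convergence. So it is a measure with no atom at $0$. Apply Lemma \ref{lem:LAN} to $\kappa_1,\dots,\kappa_r$. We claim that $J\le\mathrm{Id}$.

Fix $h$ and put $g:=\sum_ih_ig_i$. Since $g\perp\mathcal C$,
\begin{equation}\label{eq:orth}
\langle g,w\otimes f\rangle=H(w)\,\kappa(f)\qquad\text{for all }w\in C_c,\ f\in\Bd .
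\end{equation}
A driftless increment under $\nu_\eta$ is the sum of one under $\nu$ and an independent variable. Averaging $\psi^{\nu_\eta}_{s,f}$ over the latter gives $\psi^\nu_{s,f}$. Hence $V_s^{\nu_\eta}(f)\ge V_s^\nu(f)$ by Jensen's inequality, and $I_s\le\sup_f\{2\kappa(f)-V^\nu_s(f)\}$.

Fix $\delta,S'>0$. By continuity and compactness there are finitely many $f^{(j)}\in\Bd$ and non-negative $\phi_j\in C_c$ with the following properties: $\sum_j\phi_j\le1$, with equality on $[0,S']$, and $2\kappa(f^{(j)})-V^\nu_s(f^{(j)})\ge I_s-\delta$ wherever $\phi_j(s)>0$. Let $x:=\sum_j\phi_j\otimes f^{(j)}$. Convexity of $V_s^\nu$ and \eqref{eq:orth} give
\[
\int_{[0,S']}I_s\,H(ds)-\delta\le2\langle g,x\rangle-\norm x_{\mathcal H}^2\le\norm g_{\mathcal H}^2=|h|^2 .
\]
Letting $\delta\downarrow0$ and $S'\to\infty$ proves the claim.

For each $h$ and large $n$, the measure $\nu_\eta+T^{-1/2}\kappa$ is a L\'evy measure within $3\eta$ of $\nu$. By \eqref{eq:LAM}, the limit inferior of the maximal risk over the ball of radius $3\eta$ is at least
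\[
\E\,\ell(\mathbb X_r,D_{\nu_\eta}\mathbb X_r),\qquad\text{where }\ \mathbb X_r(t):=\sum_{i\le r}\zeta_i\,\kappa_i(f_t).
\]
As $\eta\downarrow0$, $D_{\nu_\eta}\to D_\nu$. As $r$ increases, $\sum_{i\le r}\kappa_i(f)^2$ increases to $V_H(f)$ by Parseval's identity. So $\mathbb X_r\to^{\mathcal L}\mathbb B^N$ by \eqref{eq:modulus}, and the lower bound follows.

\medskip
\emph{Upper bound in (a).} It suffices to bound the limit superior of the risk along subsequences of $n$, under parameters $(\gamma_n,\nu_n)$ with $\norm{\nu_n-\nu}\to0$. By Section \ref{sec:NF}, the bounded Lipschitz distance between the normalised error of $\widehat N_n$ and $\mathbb B_{d_n}^{\nu_n}$ tends to zero. We have $\norm{\varrho_{\nu_n}-\varrho_\nu}\to0$, so \eqref{eq:modulus} shows that $\mathbb B_{d_n}^{\nu_n}$ is asymptotically tight.

Let $\mathbb X$ be a subsequential limit. It is centred Gaussian. For fixed $d$ and large $n$, the covariance form of $\mathbb B_{d_n}^{\nu_n}$ is at most $\bar V_d^{\nu_n}$, which converges to $\bar V_d^\nu$. So the covariance form of $\mathbb X$ is at most $V_H$, by \eqref{eq:sandwich}. Hence $\mathbb B^N$ has the law of $\mathbb X$ plus an independent tight centred Gaussian process. By \eqref{eq:ratio}, the risk converges along the subsequence to $\E\,\ell(\mathbb X,D_\nu\mathbb X)$. By Anderson's inequality this is at most $\E\,\ell(\mathbb B^N,\mathbb G^F)$.

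\medskip
\emph{Part (b).} Take $r=1$ and $\kappa_1=c\nu$ in Lemma \ref{lem:LAN}, with $\eta/3$ in place of $\eta$. Since $H=0$, we have $J=0$. Apply \eqref{eq:LAM} to the intensity, with the loss $\one\{|x|>M\}$. The limit inferior of the supremum in (b) is at least $\Pr(|c\lambda\zeta|>M)$. Let $c\to\infty$.\qed

\subsection{Proof of Proposition \ref{prop:strict}}

As $\nu$ has no atoms, the only atom of $P_s$ is $e^{-\lambda s}\delta_0$, for every real $s$. So $\psi_{s,f_\infty}=1-e^{\lambda s}\one_{\{0\}}$, and for $g\in\Bd$ and $s>0$,
\begin{equation}\label{eq:Vinf}
V_s(f_\infty,g)=-\psi_{s,g}(0)/s=-P_{-s}(g)/s .
\end{equation}
In particular $V_s(f_\infty)=(e^{\lambda s}-1)/s$. Let $w^*(s):=v^*/V_s(f_\infty)$, so that $H(w^*)=1$. Truncating and renormalising $w^*$ shows that $w^*\otimes f_\infty$ defines an element of $w_0\otimes f_\infty+\mathcal C$ with squared norm $v^*$. This proves the inequality.

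Equality holds exactly when this element is orthogonal to $\mathcal C$. That is the case when, for every $g\in\Bd$, the continuous function $s\mapsto V_s(f_\infty,g)/V_s(f_\infty)$ is constant on the support of $H$, and only then. The condition is trivially met if the support is one point.

Conversely, suppose that it holds. Apply it to the real and imaginary parts of $g(x)=1-e^{ivx}$. By \eqref{eq:Vinf}, the ratio $(e^{sz}-1)/(e^{s\lambda}-1)$ is constant on the support, where $z:=\lambda-\FT\nu(v)$. We have $z\ne0$ for $v\neq0$, because $\nu$ has no atoms. Divide by $z$ and let $v\to0$. Then $s/(e^{\lambda s}-1)$ is constant on the support of $H$. This function is strictly decreasing, so the support is one point.\qed

\subsection{Proof of Theorem \ref{thm:joint}}

Section \ref{sec:NF} gives the joint convergence for $\hat\lambda_n$, $\widehat N_n$ and $\widehat F_n$. The functions $\hat{\boldsymbol q}_n$ and $\hat{\boldsymbol p}_n$ are the jumps of $\widehat N_n$ and $\widehat F_n$, and taking jumps is a bounded linear operation on c\`adl\`ag functions. The process $\mathbb L$ is continuous in mean square under bounded pointwise convergence, so the jump of $\mathbb B^N$ at $y\ne0$ is $\mathbb L(\one_{\{y\}})$. Part (a) follows from the continuous mapping theorem.

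For (b) we add one coordinate to Proposition \ref{prop:fixed}. Fix $d$, restrict to measures $\nu$ whose atoms lie in $\Gamma$, and work on the event $\hat\gamma_n=\gamma$. Put $\lambda_c:=\lambda-q$. The discrete part of $P_s$ is the exponential of the discrete part of $s\mu$. It is carried by $\Gamma$ and has mass $e^{-s\lambda_c}$. Hence the $B_k$ agree with independent Bernoulli variables of means $e^{-\lambda_c\Delta_k}$. Since $f_\Gamma=f_\infty+\one_\Gamma-1$ and $R_k(\R)=0$,
\begin{equation}\label{eq:RG}
R_k(f_\Gamma)=R_k(f_\infty)+e^{\lambda_c\Delta_k}B_k-1 .
\end{equation}

The function $x\mapsto\sum_ku_0(\Delta_k)(e^{x\Delta_k}B_k-1)$ is non-positive at $0$. At $\lambda_c$ it is centred with variance at most $CT$. Its derivative on $[0,\infty)$ is at least $\sum_ku_0(\Delta_k)\Delta_kB_k$, which exceeds $cT$ with probability tending to one, by Chebyshev's inequality. So $\tilde\lambda_c-\lambda_c=O_{\Pr}(T^{-1/2})$. Taylor's formula and Chebyshev's inequality then give
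\begin{equation}\label{eq:lc}
\frac1T\sum_kw_{0,n}(\Delta_k)\big(e^{\tilde\lambda_c\Delta_k}-e^{\lambda_c\Delta_k}\big)B_k=\tilde\lambda_c-\lambda_c+O_{\Pr}(1/T).
\end{equation}

Put $\tilde r_k:=\tilde R_k(f_\infty)+e^{\tilde\lambda_c\Delta_k}B_k-1$, so that $\hat q_n=\tilde\nu(\R)-\tilde\lambda_c+T^{-1}\sum_ka_k\tilde r_k$. By \eqref{eq:lin}, \eqref{eq:RG} and \eqref{eq:lc},
\[
\tilde\nu(\R)-\tilde\lambda_c+\frac1T\sum_kw_{0,n}(\Delta_k)\,\tilde r_k=q+\frac1T\sum_kw_{0,n}(\Delta_k)R_k(f_\Gamma)+O_{\Pr}(T^{-2/3}).
\]
Moreover, $|\tilde r_k-R_k(f_\Gamma)|\le\Delta_k\,O_{\Pr}(T^{-1/2})$, uniformly over the $k$ with $\Delta_k\le S$. So Chebyshev's inequality gives $T^{-1}\sum_kw_{0,n}(\Delta_k)\tilde r_k\xi_k=K(f_\Gamma)+o_{\Pr}(1)$.

It follows that $\sqrt T(\hat q_n-q)$ has the expansion \eqref{eq:aslin} with $f_\Gamma$ in place of $f_t$. Append this coordinate to the grid in the last step of the proof of Proposition \ref{prop:fixed}, and include it in the definition of $\epsilon_n(d)$. Since \eqref{eq:sandwich} holds on all of $\Bd$, the argument of Section \ref{sec:NF} gives joint convergence with the limit $\mathbb L(f_\Gamma)$ for this coordinate. Slutsky's lemma gives the limit for $\hat p_n$.\qed

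\begin{thebibliography}{99}

\bibitem{BS78} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{BG03} B. Buchmann and R. Gr\"ubel. Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} 31 (2003), 1054--1074.

\bibitem{Ch87} G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34 (1987), 305--334.

\bibitem{C18} A.~J. Coca. Efficient nonparametric inference for discretely observed compound Poisson processes. \emph{Probab. Theory Related Fields} 170 (2018), 475--523. arXiv:1512.08472.

\bibitem{C18b} A.~J. Coca. Adaptive nonparametric estimation for compound Poisson processes robust to the discrete-observation scheme. arXiv:1803.09849.

\bibitem{CDPX99} A. Cohen, R. DeVore, P. Petrushev and H. Xu. Nonlinear approximation and the space $BV(\R^2)$. \emph{Amer. J. Math.} 121 (1999), 587--628.

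\bibitem{CG10} F. Comte and V. Genon-Catalot. Non-parametric estimation for pure jump irregularly sampled or noisy L\'evy processes. \emph{Stat. Neerl.} 64 (2010), 290--313.

\bibitem{D14} C. Duval. When is it no longer possible to estimate a compound Poisson process? \emph{Electron. J. Stat.} 8 (2014), 274--301.

\bibitem{GS08} B. Green and T. Sanders. A quantitative version of the idempotent theorem in harmonic analysis. \emph{Ann. of Math.} 168 (2008), 1025--1054.

\bibitem{K18} J. Kappus. Nonparametric estimation for irregularly sampled L\'evy processes. \emph{Stat. Inference Stoch. Process.} 21 (2018), 141--167.

\bibitem{L75} B.~Ya. Levit. On the efficiency of a class of non-parametric estimates. \emph{Theory Probab. Appl.} 20 (1975), 723--740.

\bibitem{LZS15} A. Lindo, S. Zuyev and S. Sagitov. Nonparametric estimation of infinitely divisible distributions based on variational analysis on measures. arXiv:1510.04968.

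\bibitem{NR09} M.~H. Neumann and M. Rei\ss. Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15 (2009), 223--248.

\bibitem{NR12} R. Nickl and M. Rei\ss. A Donsker theorem for L\'evy measures. \emph{J. Funct. Anal.} 263 (2012), 3306--3332.

\bibitem{NRST16} R. Nickl, M. Rei\ss, J. S\"ohl and M. Trabs. High-frequency Donsker theorems for L\'evy measures. \emph{Probab. Theory Related Fields} 164 (2016), 61--108.

\bibitem{NS19} R. Nickl and J. S\"ohl. Bernstein--von Mises theorems for statistical inverse problems II: compound Poisson processes. \emph{Electron. J. Stat.} 13 (2019), 3513--3571.

\bibitem{T15} M. Trabs. Information bounds for inverse problems with application to deconvolution and L\'evy models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51 (2015), 1620--1650.

\bibitem{VW96} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

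\end{thebibliography}

\end{document}
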